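\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\g}{\mathfrak g}
\newcommand{\cc}{\mathfrak c}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable Recovery of Matrix Gauge Classes\\ without a Spectral Gap}
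\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Chen, Hsu and Ortner recover a real symmetric $N\times N$ family $H(x)$, $x\in\R^M$, up to a constant change of basis from $\mathcal O(MN^2)$ pointwise invariants. Their stability estimate needs a spectral gap and a connected interaction graph. We replace both hypotheses by one linear-algebraic condition on $(H,\nabla H)$, called rigidity, which allows eigenvalue crossings and applies also to complex Hermitian families. For rigid families, first-order polynomial invariants are complete, and they are Lipschitz stable on compact Lipschitz domains. Rigidity is also necessary for the estimate to hold uniformly on small cubes. For $N\ge3$ and $M\ge2$, we then show that an open dense set of $C^2$ families on a cube is recovered, with Lipschitz stability, from only $\mathcal O(N^2+MN)$ scalars per configuration. This order is optimal among smooth pointwise invariants when $M=\mathcal O(N)$.
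\end{abstract}

\section{Introduction}
\label{sec:intro}

A Hamiltonian that depends on a configuration $x\in\R^M$ is stored in practice as a family of self-adjoint $N\times N$ matrices $H(x)$. Conjugating every member by the same orthogonal or unitary matrix gives another description of the same system. If such a family is to be fitted to basis-independent data, one must know which data fix it up to this \emph{gauge}, and how errors in the data affect the result.

\citet{zcho} answered both questions for real families with simple spectrum and connected interaction graph. They record the eigenvalues and certain loop products of the derivative couplings, $\mathcal O(MN^2)$ numbers at each configuration. These determine the gauge class (their Theorem~2.1), and a small discrepancy in them bounds the distance between classes linearly (their Theorem~3.1).

Their theory leaves three difficulties. The stability constant depends on the smallest eigenvalue gap, so the estimate is unavailable on any set containing a conical intersection. They do extend uniqueness across such points, but not stability. For $M\ge2$, conical intersections survive small perturbations \citep{lh}, and they are a main concern of learned excited-state Hamiltonians \citep{lush}. Next, complex Hermitian families are left to future work, where second derivatives are expected to be needed. Finally, the data have size $\mathcal O(MN^2)$, although $H(x)$ has only $\mathcal O(N^2)$ entries. For a molecule, $M$ and $N$ both grow with the number of atoms, so this is cubic against quadratic growth.

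We address these difficulties in three steps. First, we introduce a pointwise condition on $(H,\nabla H)$, \emph{rigidity}. For real families with simple spectrum it is exactly connectivity of the interaction graph, but it can also hold at eigenvalue crossings and for complex families. We construct one polynomial map $\Phi$ of $(H,\nabla H)$ such that, if $H_1$ is rigid on a compact Lipschitz domain $K$, then
\[
\min_{Q}\max_{x\in K}\bigl|H_2(x)-Q^\dagger H_1(x)Q\bigr|
\le C\max_{K}\bigl|\Phi(H_2,\nabla H_2)-\Phi(H_1,\nabla H_1)\bigr|
\]
for every $C^1$ family $H_2$ (Theorem~\ref{thm:main}). Second, we show that the hypothesis is sharp and generic. It is equivalent to stability in an averaged first-order norm that is uniform over small cubes (Proposition~\ref{prop:necessary}). For $N\ge3$ and $M\ge2$ it holds throughout $K$ for an open dense set of $C^2$ families. Third, for such $N$ and $M$, an open dense set of families on a cube satisfies the same estimate with only $\mathcal O(N^2+MN)$ scalars (Theorems~\ref{thm:reduced} and~\ref{thm:generic}). At least $N(N+1)/2$ are always needed. For some special families, smooth invariants with no explicit dependence on $x$ need order $MN^2$ scalars (Section~\ref{sec:lower}).

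The proof of \citet{zcho} shows that the matrix aligning the two eigenframes is nearly constant. At a conical intersection this is false (Example~\ref{ex:spiral}). We show instead that the aligning gauge has small \emph{mean} oscillation, adapting the method by which \citet{john} controlled rotation by strain in elasticity.

\medskip
\noindent{\bf Outline.}
Section~\ref{sec:setting} defines rigidity and the invariants and presents the main results. Section~\ref{sec:refinements} treats necessity, genericity and lower bounds. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proof} proves the central estimate.

\medskip
\noindent{\bf Notation.}
Let $\F$ be $\R$ or $\C$, and let $N\ge2$. The self-adjoint $N\times N$ matrices over $\F$ form a real vector space $\HH$, of dimension $D=N(N+1)/2$ or $D=N^2$. The traceless skew-adjoint matrices form the Lie algebra $\g$. We put $\ip XY=\operatorname{Re}\tr(X^\dagger Y)$ and write $|\cdot|$ for the Euclidean norm of matrices, tuples and linear maps. The set $\X\subset\R^M$ is open and connected, and $\partial_\mu=\partial/\partial x_\mu$. A \emph{Lipschitz domain} is the closure of a bounded connected open set with Lipschitz boundary. Cubes are closed and parallel to the axes. Dimensions of semialgebraic sets are real dimensions \citep{bcr}.

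\section{Problem Setting and Main Results}
\label{sec:setting}

\subsection{Gauge equivalence and first-order invariants}

Let $\Gamma$ be the group of maps $X\mapsto Q^\dagger XQ$ on $\HH$, with $Q$ orthogonal if $\F=\R$ and unitary if $\F=\C$. It is a compact group of isometries, and it acts on tuples entry by entry. Its Lie algebra consists of the maps $\ad\Omega:X\mapsto[X,\Omega]$ with $\Omega\in\g$, and $\Omega\mapsto\ad\Omega$ is injective.

Two families are \emph{gauge equivalent}, $H_1\sim H_2$, if $H_2=RH_1$ for a constant $R\in\Gamma$. On a compact set $K$ we use the distance
\[
\dist_K(H_1,H_2):=\min_{R\in\Gamma}\max_{x\in K}|H_2(x)-RH_1(x)| .
\]
The \emph{jet} of $H$ in the first $k$ directions is $J_kH:=(H,\partial_1H,\dots,\partial_kH)$, and $JH:=J_MH$. For tuples $A,B\in\HH^{k+1}$ we set $d(A,B):=\min_{R\in\Gamma}|B-RA|$.

A first-order pointwise invariant sees only the orbit of $JH(x)$ at each $x$. The question is therefore whether a relation $JH_2(x)=R(x)JH_1(x)$ forces $R$ to be constant.

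\subsection{Rigid jets}

Suppose for a moment that everything in this relation is smooth, and write $\partial_\mu R=R\ad\Omega_\mu$. Differentiating $H_2=RH_1$ gives $[H_1,\Omega_\mu]=0$. Equality of the mixed second derivatives of $H_2$ gives $[\partial_\mu H_1,\Omega_\nu]=[\partial_\nu H_1,\Omega_\mu]$. A spectral gap makes the first equation sufficient in the real case. We use both.

\begin{definition}[Rigidity]
\label{def:rigid}
A tuple $A=(A_0,\dots,A_k)\in\HH^{k+1}$ is \emph{irreducible} if every matrix over $\F$ that commutes with all its entries is scalar. It is \emph{rigid} if it is irreducible and the linear system
\begin{equation}
\label{eq:rigid}
[A_0,\Omega_\mu]=0,\qquad [A_\mu,\Omega_\nu]=[A_\nu,\Omega_\mu],\qquad 1\le\mu,\nu\le k,
\end{equation}
has no nonzero solution $(\Omega_1,\dots,\Omega_k)\in\g^k$. A family $H$ is rigid at $x$ if $JH(x)$ is rigid.
\end{definition}

Both conditions say that a linear map is injective. They are therefore open, and can be tested by computing singular values.

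\begin{proposition}[Simple spectrum]
\label{prop:simple}
Let $A_0$ have simple spectrum and orthonormal eigenvectors $u_1,\dots,u_N$. Put $a_{mn}:=(u_m^\dagger A_\mu u_n)_{\mu=1}^k\in\F^k$.
\begin{enumerate}
\item[(i)] If $\F=\R$, then $A$ is rigid exactly when the graph on $\{1,\dots,N\}$ with edges $\{m,n\}$, $a_{mn}\ne0$, is connected.
\item[(ii)] If $\F=\C$, then $A$ is rigid whenever the graph with edges $\{m,n\}$, $a_{mn}\notin\C\cdot\R^k$, is connected.
\end{enumerate}
\end{proposition}

\begin{proof}
A matrix commuting with $A_0$ is diagonal in the eigenbasis. It commutes with the other $A_\mu$ exactly when its $m$-th and $n$-th entries agree whenever $a_{mn}\neq0$. This settles irreducibility, and (i) follows because a real diagonal skew matrix is zero.

For (ii), write $\Omega_\mu=\mathrm i\diag(\theta_{1\mu},\dots,\theta_{N\mu})$ with vectors $\theta_m\in\R^k$. The $(m,n)$ entry of \eqref{eq:rigid} says that
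\begin{equation}
\label{eq:parallel}
\theta_m=\theta_n\qquad\text{or}\qquad a_{mn}\in\C\,(\theta_m-\theta_n).
\end{equation}
Hence all $\theta_m$ coincide, and they vanish because $\tr\Omega_\mu=0$.
\end{proof}

For $A=JH(x)$, the graph in (i) is the interaction graph of \citet{zcho}. The edges in (ii) are the pairs of levels with nonzero interband Berry curvature.

\begin{example}[A conical intersection]
\label{ex:cone}
Let $\F=\R$ and $H(x)=\left(\begin{smallmatrix}x_1&x_2\\x_2&-x_1\end{smallmatrix}\right)$. The two derivatives already form an irreducible pair, so $H$ is rigid at every $x\ne0$. At the origin, write $\Omega_\mu=t_\mu T$ with $T=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then \eqref{eq:rigid} reads $t_2[\partial_1H,T]=t_1[\partial_2H,T]$. The two commutators are linearly independent, so $H$ is rigid there as well.
\end{example}

Irreducibility lets us read off a gauge from its action.

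\begin{lemma}
\label{lem:free}
For a bounded family $(A_i)$ in $\HH$, let $\kappa$ be the minimum of $\sup_i|[A_i,X]|$ over the traceless $X\in\F^{N\times N}$ with $|X|=1$. Then
\[
\kappa\,|R-\tilde R|\le C_N\sup_i|(R-\tilde R)A_i|\qquad\text{for all }R,\tilde R\in\Gamma .
\]
\end{lemma}

\begin{proof}
We may take $\tilde R=I$. Let $R$ be conjugation by $Q$, and let $X$ be the traceless part of $Q$. Then $|RY-Y|=|[Y,X]|$ for all $Y\in\HH$. This is at most $2|X||Y|$, and its supremum over $Y=A_i$ is at least $\kappa|X|$.
\end{proof}

The number $\kappa$ is continuous in the family, and it is positive when only scalars commute with all $A_i$. In particular, it is bounded below on compact sets of irreducible tuples.

\subsection{A polynomial invariant}

Loop products are undefined at crossings, so we use traces. Put $n=4N^2$ and $q=2(k+1)D+1$. For $t=(t_j,t_{j\mu})\in\F^{n(k+2)}$ let
\[
f_t(A):=\operatorname{Re}\tr\prod_{j=1}^n\Bigl(t_jI+\sum_{\mu=0}^kt_{j\mu}A_\mu\Bigr),
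\qquad
\Phi_k(A):=\bigl(|A|^2,f_{t^1}(A),\dots,f_{t^q}(A)\bigr).
\]
The map $\Phi_k$ is $\Gamma$-invariant. The next lemma combines the classical trace criterion \citep{specht,procesi} with the dimension count of \citet{dg}. We include the proof because we need an estimate as well as separation.

\begin{lemma}
\label{lem:phi}
For almost every choice of $t^1,\dots,t^q$ the following holds. For each compact set $\mathcal C$ of irreducible tuples there is a constant $C$ with
\begin{equation}
\label{eq:phi}
d(A,B)\le C\,|\Phi_k(A)-\Phi_k(B)|\qquad\text{for all }A\in\mathcal C,\ B\in\HH^{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be irreducible. By the double commutant theorem its entries generate $\F^{N\times N}$. The span of the words of a given maximal length grows strictly until it is full, so words of length at most $N^2$ suffice. Below, $p$ denotes a noncommutative polynomial. By specializing $t$, one recovers from the functions $f_t$ the traces of all words of length at most $n$.

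\emph{Step 1: Separation.} Suppose $f_t(A)=f_t(B)$ for all $t$. If $\deg p\le2N^2$ and $p(A)=0$, then $\tr p(B)^\dagger p(B)=0$, so $p(B)=0$. Thus $p(A)\mapsto p(B)$, for $\deg p\le N^2$, is a well-defined unital $*$-endomorphism of $\F^{N\times N}$. Such a map is a unitary conjugation, so $B\in\Gamma A$.

\emph{Step 2: Infinitesimal separation.} Suppose every $f_t$ has zero derivative at $A$ in the direction $V$, and let $\dot p$ be the derivative of $p$ in that direction. If $\deg p\le2N^2$ and $p(A)=0$, then differentiating $\tr(pw)$ gives $\tr(\dot p\,w(A))=0$ for all words $w$ of length at most $N^2$. Hence $\dot p=0$. Thus $p(A)\mapsto\dot p$ is a well-defined derivation of $\F^{N\times N}$, and $V=[A,X]$ for some matrix $X$. Taking adjoints, we may assume $X\in\g$.

\emph{Step 3: Choice of parameters.} Consider the pairs $(A,B)$ with $B\notin\Gamma A$ and the pairs $(A,V)$ with $V\notin[A,\g]$, where $A$ is irreducible. They form two semialgebraic sets of dimension at most $q-1$. By Steps 1 and 2, each pair defines a nonzero polynomial in $t$. The $(t^1,\dots,t^q)$ consisting of zeros of this polynomial have codimension at least $q$. The union over all pairs is therefore a null set, and we choose the parameters outside it.

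\emph{Step 4: The estimate.} For $|B|\ge1+\max_{\mathcal C}|A|$, the component $|B|^2-|A|^2$ gives \eqref{eq:phi}. If \eqref{eq:phi} failed, there would thus be convergent sequences $A^j\to A\in\mathcal C$ and $B^j\to B$ with
\[
|B^j-A^j|=d(A^j,B^j)>0,\qquad |\Phi_k(B^j)-\Phi_k(A^j)|=o(|B^j-A^j|).
\]
Then $\Phi_k(A)=\Phi_k(B)$, so $d(A,B)=0$ and $B=A$. A limit $V$ of $(B^j-A^j)/|B^j-A^j|$ is a unit vector orthogonal to $[A,\g]$ along which $\Phi_k$ has zero derivative. This contradicts Step 3.
\end{proof}

We fix such parameters for each $k$ and write $\Phi=\Phi_M$. They do not depend on the family to be recovered.

\subsection{Completeness and stability}

On a compact set $K$ we measure the discrepancy between two families by
\[
\delta_K:=\max_{K}d(JH_1,JH_2),\qquad \Delta_K:=\max_K|\Phi(JH_1)-\Phi(JH_2)| .
\]

\begin{theorem}[Completeness and stability]
\label{thm:main}
Let $\F=\R$ or $\C$.
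\begin{enumerate}
\item[(i)] Let $H_1,H_2\in C^1(\X,\HH)$, with $H_1$ rigid at every point. Then $H_1\sim H_2$ if and only if $\Phi(JH_1)=\Phi(JH_2)$ on $\X$.
\item[(ii)] Let $K$ be a Lipschitz domain, let $H_1\in C^1(K,\HH)$ be rigid at every point of $K$, and let $1\le p<\infty$. Then every $H_2\in C^1(K,\HH)$ satisfies
\begin{equation}
\label{eq:main}
\min_{R\in\Gamma}\Bigl(\frac1{|K|}\int_K|J(H_2-RH_1)|^p\Bigr)^{1/p}\le C\,\delta_K\le C'\Delta_K .
\end{equation}
In particular, $\dist_K(H_1,H_2)\le C''\Delta_K$.
\end{enumerate}
The constants depend on $H_1$ only through a compact set $\mathcal C\supset JH_1(K)$ of rigid tuples and a modulus of continuity $\omega$ of $JH_1$. They do not depend on $H_2$. For given $\mathcal C$ and $\omega$, the same $C$ and $C'$ serve for all cubes $K$ of side at most one.
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:main} is proved in Appendix~\ref{app:proof}, and the second is Lemma~\ref{lem:phi}. Morrey's inequality with $p>M$ gives the bound on $\dist_K$.

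In (i), equivalent families have equal invariants. Conversely, if the invariants agree, then (ii) gives a gauge $R_S$ with $H_2=R_SH_1$ on each cube $S\subset\X$. By Lemma~\ref{lem:free}, these gauges agree on overlapping cubes. Since $\X$ is connected, they are all equal.
\end{proof}

\begin{remark}[Comparison with the loop-product theorems]
\label{rem:compare}
Under the hypotheses of \citet{zcho}, $H_1$ is rigid by Proposition~\ref{prop:simple}. Equality of their invariants makes the two jets conjugate at each point, so their completeness theorem is a special case of (i).

Their discrepancy $\Delta$ does not contain eigenvalue gradients, but on Lipschitz domains their estimate also follows from (ii). For small $\Delta$, let $\tilde H$ have the eigenvalues of $H_1$ and the eigenprojections of $H_2$. Then $|\tilde H-H_2|\le\sqrt N\Delta$. Their pointwise sign reconstruction (Lemma~B.3 there) gives $d(JH_1,J\tilde H)\le C\Delta$, and \eqref{eq:main} applies to $\tilde H$. The resulting constant depends on $\omega$, which theirs does not. Their estimate also covers thin sets such as curves, which ours does not.
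\end{remark}

\subsection{A reduced invariant}

We now record the full jet in only $k$ directions, and one scalar for each remaining direction. Write $x=(y,z)\in\R^k\times\R^{M-k}$ and put
\[
\Psi_k(x;H):=\Bigl(\Phi_k(J_kH),\ \bigl(\ip{\partial_1H}{\partial_\nu H}\bigr)_{\nu=k+1}^M,\ |\nabla H|^2\Bigr)(x).
\]
This invariant is polynomial in $JH(x)$ and has $2(k+1)D+M-k+3$ components.

\begin{theorem}[Stability from the reduced invariant]
\label{thm:reduced}
Let $K=K'\times K''\subset\R^k\times\R^{M-k}$ be a cube, and let $H_1\in C^2(K,\HH)$. Assume that
\begin{enumerate}
\item[(a)] $J_kH_1(x)$ is rigid for every $x\in K$;
\item[(b)] for every $z\in K''$, the matrices $[H_1,\partial_1H_1](y,z)$, $y\in K'$, span $\g$.
\end{enumerate}
Then there is a constant $C$ such that every $H_2\in C^1(K,\HH)$ satisfies
\[
\dist_K(H_1,H_2)\le C\max_{x\in K}|\Psi_k(x;H_1)-\Psi_k(x;H_2)| .
\]
\end{theorem}

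\begin{proof}
Let $\Delta>0$ be any upper bound for the maximum on the right. The first component of $\Phi_k$ gives $|H_2|\le C+\Delta$, so the claim is trivial when $\Delta$ exceeds a fixed threshold. We therefore assume that $\Delta$ is small. The last component of $\Psi_k$ then gives $|\nabla H_2|\le C$.

\emph{Step 1: A gauge on each slice.} By (a), Theorem~\ref{thm:main} applies on each slice $K'\times\{z\}$, with the same $\mathcal C$ and $\omega$. Taking $p>k$, we obtain $R_z\in\Gamma$ with
\begin{equation}
\label{eq:slice}
\|H_2(\cdot,z)-R_zH_1(\cdot,z)\|_{W^{1,p}(K')}\le C\Delta ,
\end{equation}
and the same bound holds in $C^0(K')$. By (a), only scalars commute with all the matrices $H_1(y,z)$, $y\in K'$. Apply Lemma~\ref{lem:free} to this family, uniformly for $z\in K''$. Since $H_1$ and $H_2$ are Lipschitz, we get
\begin{equation}
\label{eq:coarse}
|R_z-R_{\tilde z}|\le C(|z-\tilde z|+\Delta).
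\end{equation}
It suffices to improve the right side to $C\Delta$. We do so along each segment that crosses $K''$ in a coordinate direction $\nu>k$. Let $t=x_\nu$ be the parameter on such a segment.

\emph{Step 2: Interpolation.} Sample $R_z$ on the segment with a mesh between $\Delta/2$ and $\Delta$, and join consecutive samples by geodesics in $\Gamma$. By \eqref{eq:coarse}, this gives a piecewise smooth curve $R(t)$ with
\[
|R(t)-R_z|\le C\Delta,\qquad R'=R\ad\Omega,\qquad |\Omega(t)|\le C .
\]
Define $E(y,t)$ by $H_2=R(t)(H_1+E)$. Then \eqref{eq:slice} gives $\int_{K'}(|E|+|\partial_1E|)\,dy\le C\Delta$ for each $t$.

\emph{Step 3: The transversal scalar.} We have
\[
\partial_1H_2=R(\partial_1H_1+\partial_1E),\qquad
\partial_\nu H_2=R\bigl(\partial_\nu H_1+\partial_\nu E+[H_1+E,\Omega]\bigr).
\]
Put $w:=[H_1,\partial_1H_1]$, so that $\ip{\partial_1H_1}{[H_1,\Omega]}=\ip w\Omega$. Since $\partial_\nu H_2$ and $\Omega$ are bounded,
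\[
\ip{\partial_1H_2}{\partial_\nu H_2}-\ip{\partial_1H_1}{\partial_\nu H_1}
=\ip w\Omega+\ip{\partial_1H_1}{\partial_\nu E}+\mathcal O(|E|+|\partial_1E|).
\]
The left side is at most $\Delta$ in absolute value. Multiplying by $w$ and integrating over $K'$ yields
\[
G(t)\Omega+\int_{K'}\ip{\partial_1H_1}{\partial_\nu E}\,w\,dy=\mathcal O(\Delta),
\qquad\text{where}\quad G(t)\xi:=\int_{K'}\ip w\xi\,w\,dy .
\]
By (b) and compactness, $G(t)$ is uniformly invertible on $\g$. The function
\[
\eta(t):=G(t)^{-1}\int_{K'}\ip{\partial_1H_1}{E}\,w\,dy
\]
is Lipschitz and satisfies $|\eta|\le C\Delta$. Since $H_1\in C^2$, the terms of $\eta'$ in which the derivative does not fall on $E$ are $\mathcal O(\Delta)$. Hence $\Omega+\eta'=\mathcal O(\Delta)$.

\emph{Step 4: Integration.} Almost everywhere,
\[
\bigl(R\,(I+\ad\eta)\bigr)'=R\ad(\Omega+\eta')+R\ad\Omega\,\ad\eta=\mathcal O(\Delta).
\]
So $R(t)$, and with it $R_z$, varies by at most $C\Delta$ along the segment. Any two points of $K''$ are joined by at most $M-k$ pieces of such segments. The claim now follows from the $C^0$ form of \eqref{eq:slice}.
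\end{proof}

Few directions are needed for typical families.

\begin{theorem}[Generic recovery]
\label{thm:generic}
Let $\F=\R$ or $\C$, and let $N\ge3$ and $M\ge2$.
\begin{enumerate}
\item[(i)] For every Lipschitz domain $K$, the families that are rigid at all points of $K$ form an open dense subset of $C^2(K,\HH)$.
\item[(ii)] Let $K$ be a cube and $k=\min\{M,\,7+\lfloor6M/N\rfloor\}$. The families satisfying (a) and (b) of Theorem~\ref{thm:reduced} form an open dense subset of $C^2(K,\HH)$.
\end{enumerate}
Each family in (ii) is thus recovered among all $C^1$ families, with Lipschitz stability, from at most $16N^2+12MN+M+3$ scalars per configuration.
\end{theorem}

The proof is in Section~\ref{sec:exceptional}.

\section{Examples and Refinements}
\label{sec:refinements}

We first ask whether rigidity can be weakened (Section~\ref{sec:necessity}). We then measure the set on which it fails (Section~\ref{sec:exceptional}) and bound the number of invariants from below (Section~\ref{sec:lower}).

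\subsection{Necessity of rigidity}
\label{sec:necessity}

\begin{lemma}
\label{lem:involution}
Every reducible tuple is fixed by an involution $R_0\in\Gamma$ whose $(-1)$-eigenspaces in $\HH$ and $\g$ have dimensions $h$ and $\gamma$ with $h\ge\max\{\gamma,N-1\}$. These involutions can be taken from finitely many conjugacy classes, each of dimension $\gamma$.
\end{lemma}

\begin{proof}
The commutant is closed under adjoints. If it contains a nonscalar self-adjoint matrix, it contains an orthogonal projection $P$ of rank $0<r<N$. Conjugation by $2P-I$ has $h=\gamma=r(N-r)\dim_\R\F$. Otherwise $\F=\R$, and the commutant contains a skew matrix $T$ with $T^2=-I$. Then $N=2n$, and conjugation by $T$ has $h=n^2+n$ and $\gamma=n^2-n$. In both cases the centralizer of $R_0$ has codimension $\gamma$.
\end{proof}

\begin{proposition}[Characterization of rigid points]
\label{prop:necessary}
A family $H_1\in C^1(\X,\HH)$ is rigid at $x_0$ if and only if there are a $\Gamma$-invariant $C^1$ map $F:\HH^{M+1}\to\R^e$, for some $e$, and a constant $C$ such that
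\begin{equation}
\label{eq:uniform}
\min_{R\in\Gamma}\frac1{|S|}\int_S|J(H_2-RH_1)|\le C\max_S|F(JH_2)-F(JH_1)|
\end{equation}
for all $H_2\in C^1(\X,\HH)$ and all sufficiently small cubes $S$ centred at $x_0$.
\end{proposition}

\begin{proof}
At a rigid point, Theorem~\ref{thm:main} gives \eqref{eq:uniform} with $F=\Phi$. Conversely, assume \eqref{eq:uniform}. Take $x_0=0$ and $A=JH_1(0)$.

Suppose that $A$ is reducible, and let $R_0$ be as in Lemma~\ref{lem:involution}. The $(-1)$-eigenspace of $R_0$ in $\HH^{M+1}$ has dimension $(M+1)h$. The invariant subspace $[A,\g]$ meets it in dimension at most $\gamma\le h$. So there is $B\neq0$ with $R_0B=-B$ and $B\perp[A,\g]$. Add to $H_1$ the affine family with jet $\varepsilon B$ at the origin, and let $S$ shrink. For small $\varepsilon>0$ we obtain
\[
\varepsilon|B|=d(A,A+\varepsilon B)\le C|F(A+\varepsilon B)-F(A)| .
\]
But $F(A+\varepsilon B)$ is even in $\varepsilon$, so the right side is $o(\varepsilon)$, a contradiction.

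Suppose next that $A$ is irreducible and \eqref{eq:rigid} has a nonzero solution. Put
\[
\varphi(x):=\sum_\mu x_\mu\Omega_\mu,\qquad H_2:=H_1+\tfrac12\sum_{\mu,\nu}x_\mu x_\nu[A_\mu,\Omega_\nu].
\]
On the cube of side $\rho$, \eqref{eq:rigid} gives
\[
JH_2=JH_1+[A,\varphi]+\mathcal O(\rho^2)=e^{\ad\varphi}JH_1+o(\rho).
\]
The right side of \eqref{eq:uniform} is therefore $o(\rho)$. For every constant $R$, the mean of $|e^{\ad\varphi}-R|$ is at least $c\rho$, as one sees by pairing $x$ with $-x$. By Lemma~\ref{lem:free}, the left side is at least $c'\rho-o(\rho)$. This is again a contradiction.
\end{proof}

\begin{example}[The gauge can spiral]
\label{ex:spiral}
Let $H_1$ be the cone of Example~\ref{ex:cone} on the unit disc. Let $R_\psi\in\Gamma$ rotate the plane of traceless matrices through the angle $\psi$. Since $\int_0^1dr/r$ diverges, for each $\varepsilon>0$ there is a smooth $\psi(r)$ with $\psi=\pi$ near $0$, $\psi=0$ near $1$, and $|r\psi'|\le\varepsilon$. The family $H_2=R_{\psi(|x|)}H_1$ has $\delta_K\le C\varepsilon$ and $\Delta_K\le C\varepsilon$. Yet $\nabla H_2=-\nabla H_1$ near the origin and $\nabla H_2=\nabla H_1$ near the boundary. So \eqref{eq:main} fails for $p=\infty$, and the pointwise gauge need not be uniformly close to a constant. This is the logarithmic spiral familiar from John's theory.
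\end{example}

\begin{example}[One complex parameter]
\label{ex:curve}
If $\F=\C$ and $M=1$, no jet is rigid, because some nonzero $\Omega\in\g$ commutes with $A_0$. First-order data can then be incomplete. Identify traceless Hermitian $2\times2$ matrices with $\R^3$, on which $\Gamma$ acts as $\mathsf{SO}(3)$. All unit-speed curves on the unit sphere have conjugate jets, but a great circle and a small circle are not gauge equivalent.
\end{example}

One more derivative repairs such cases.

\begin{corollary}[Higher-order invariants]
\label{cor:higher}
Let $K$ be a Lipschitz domain and $H_1\in C^{s+1}(K,\HH)$. Suppose that $(\partial^\alpha H_1)_{|\alpha|\le s}$ is irreducible at every point of $K$. Then for all $H_2\in C^{s+1}(K,\HH)$, the distance $\dist_K(H_1,H_2)$ is at most a constant times the uniform discrepancy of the invariant of Lemma~\ref{lem:phi}, evaluated on the derivatives of order at most $s+1$.
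\end{corollary}

\begin{proof}
Appendix~\ref{app:proof} applies unchanged to families with values in a power of $\HH$. Use it for $(\partial^\alpha H_i)_{|\alpha|\le s}$. The value $A_0$ is now an irreducible tuple, so the first equation in \eqref{eq:rigid} already forces $\Omega_\mu=0$. Conclude with Lemma~\ref{lem:phi} and Morrey's inequality.
\end{proof}

\subsection{The exceptional set}
\label{sec:exceptional}

When $M$ is large, typical families have eigenvalues of high multiplicity at some points. We must therefore estimate the set of nonrigid jets over every degeneracy pattern.

\begin{lemma}[Codimension of nonrigid jets]
\label{lem:codim}
For $N\ge3$ and $k\ge2$, the nonrigid tuples form a closed semialgebraic subset $\mathcal B_k\subset\HH^{k+1}$ of codimension at least
\[
\max\{k+1,\ (k/6-1)N\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:involution}, the reducible tuples have codimension at least $(k+1)h-\gamma\ge k(N-1)$, which is enough. We may thus assume that $A$ is irreducible and that \eqref{eq:rigid} has a solution with a nonzero component $W$.

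Fix the multiplicities $m_1,\dots,m_L$ of the eigenvalues of $A_0$. By \citet{vnw}, this restricts $A_0$ to a set of codimension
\[
c=\sum_i\bigl(\tfrac12m_i(m_i+1)-1\bigr)\quad(\F=\R),\qquad c=\sum_i(m_i^2-1)\quad(\F=\C).
\]
Now fix $A_0$, and let $\cc$ be its centralizer in $\g$. Then $W\in\cc$ is block diagonal, with blocks $W_i$. We have $\dim\cc=c-\sum_i(m_i-1)$ if $\F=\R$, and $\dim\cc=c+L-1$ if $\F=\C$. In each case below, we add to $c$ the number of conditions on $(A_1,\dots,A_k)$ and subtract the number of auxiliary parameters on which those conditions depend.

\emph{Step 1: Isotropy.} For $i\le j$, let $\HH_{ij}=\HH_{ji}\subset\HH$ consist of the matrices supported in the blocks $(i,j)$ and $(j,i)$. These spaces are orthogonal and invariant under $\ad\cc$. Let $A^{ij}_\nu$ be the component of $A_\nu$ in $\HH_{ij}$. The array $\ip{[A^{ij}_\nu,\Omega_\mu]}{A^{ij}_\lambda}$ is symmetric in $\mu,\nu$ by \eqref{eq:rigid}, and it is skew in $\nu,\lambda$. An array with both symmetries vanishes. Hence
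\begin{equation}
\label{eq:isotropy}
\ip{[A^{ij}_\nu,W]}{A^{ij}_\lambda}=0\qquad\text{for all }i,j\text{ and }1\le\nu,\lambda\le k .
\end{equation}
So $A_1^{ij},\dots,A_k^{ij}$ span an isotropic subspace for a skew form. The rank $\varrho$ of this form is the rank of $\ad W$ on $\HH_{ij}$.

Suppose these vectors span $s\le\varrho/2$ dimensions modulo the radical, and select $s$ that are independent modulo the radical. The $l$-th selected vector satisfies $l-1$ independent linear conditions. Each unselected vector lies in a subspace of codimension $\varrho-s\ge\varrho/2$. Thus \eqref{eq:isotropy} imposes on this block a codimension of at least $\sum_{l=0}^{k-1}\min\{l,\varrho/2\}$. This sum is at least
\begin{equation}
\label{eq:block}
k-1\quad\text{if }\varrho>0,\qquad\qquad km/4\quad\text{if }m\le\min\{\varrho,2k-2\}.
\end{equation}
The second bound uses $\min\{l,m/2\}\ge ml/(2k-2)$.

\emph{Step 2: The bound $(k/6-1)N$.} Suppose some $W_i$ is nonscalar, with eigenvalues $\alpha_1\ne\alpha_2$ among its eigenvalues $\alpha_a$. We claim that $\ad W$ has rank at least $m_j$ on $\HH_{ij}$ for every $j$. For $j\ne i$, each eigenvalue of $W_j$ differs from $\alpha_1$ or from $\alpha_2$, which gives the claim. For $j=i$ and $\F=\C$, the rank is at least $2(m_i-1)\ge m_i$. For $j=i$ and $\F=\R$, the eigenvalues of $\ad W$ are the sums $\alpha_a+\alpha_b$ with $a\le b$, and we may take $\alpha_1=-\alpha_2\ne0$. Then $2\alpha_1$, $2\alpha_2$, and one of $\alpha_1+\alpha_b$, $\alpha_2+\alpha_b$ for each $b\ge3$ are nonzero.

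If instead all blocks are scalar, then $\F=\C$, and each $j$ has a partner $i$ whose scalar is different. The rank on $\HH_{ij}$ is then $2m_im_j\ge m_i+m_j$.

In either case, assign each $j$ with $m_j<k$ to such a space $\HH_{ij}$. The multiplicities assigned to one space have sum at most $\min\{\varrho,2k-2\}$. By \eqref{eq:block} and $\dim\cc\le c+N$, the codimension is at least
\[
\frac k4\sum_{m_j<k}m_j-N .
\]
It is also at least $c\ge\frac12\sum_{m_j\ge2}m_j^2\ge\frac k2\sum_{m_j\ge k}m_j$. Either $\sum_{m_j<k}m_j\ge2N/3$ or $\sum_{m_j\ge k}m_j\ge N/3$, and the bound follows.

\emph{Step 3: The bound $k+1$, if $\F=\R$ or $A_0$ is scalar.} By irreducibility, $Z:=[A_\nu,W]\neq0$ for some $\nu\ge1$. By \eqref{eq:isotropy}, the other $k-1$ matrices $A_\lambda$ are orthogonal to $Z$. For fixed $A_\nu$, the line $\R Z$ depends on $\dim[A_\nu,\cc]-1$ parameters. The codimension is thus at least $k+c-\dim[A_\nu,\cc]$. If $\F=\R$, then $\cc\ne0$ implies $\dim\cc\le c-1$. If $\F=\C$ and $A_0$ is scalar, then $\dim[A_\nu,\cc]\le N^2-N\le c-1$.

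\emph{Step 4: The bound $k+1$, if $\F=\C$ and $A_0$ has simple spectrum.} We use \eqref{eq:parallel}. The $\theta_m$ are not all equal, so at least $N-1\ge2$ pairs have $\theta_m\ne\theta_n$. For each such pair, $a_{mn}$ lies in $\C\cdot\R^k$, which has codimension $k-1$ in $\C^k$. Three such pairs give codimension $3(k-1)\ge k+1$. If there are only two, then $N=3$ and the two vectors $a_{mn}$ are multiples of the same real vector. The codimension is then $4k-(k+3)=3(k-1)$ again.

\emph{Step 5: The bound $k+1$ in the remaining case.} Here $\F=\C$, $L\ge2$ and $c\ge3$, so we may assume $k\ge3$. Let $W$ have $s$ nonscalar blocks, and let its scalar blocks take $r-s$ distinct values. Then $r\ge2$, and $\ad W$ is nonzero on at least $\binom r2+s$ of the spaces $\HH_{ij}$. The line $\R W$ depends on at most $c'+r-2$ parameters, where $c'\le c$ is the sum of $m_i^2-1$ over the nonscalar blocks. By \eqref{eq:block}, the codimension is at least
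\[
c-c'+2-r+\Bigl(\binom r2+s\Bigr)(k-1).
\]
If $s\ge1$, this is at least $2-r+r(r-1)+k-1=k+(r-1)^2$. If $s=0$, then $c'=0$, and it is at least $5-r+(r-1)(k-1)\ge k+r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Rigidity on $K$ is an open condition. So is (b), which says that the Gram operator $G$ in the proof of Theorem~\ref{thm:reduced} is positive definite for all $z\in K''$. It remains to prove the density of each condition.

If $k=M$ or $k=7+\lfloor6M/N\rfloor$, then $\mathcal B_k$ has codimension greater than $M$. Given $H\in C^2(K,\HH)$, consider the perturbations $H+B_0+\sum_{\mu\le k}x_\mu B_\mu$. The tuples $B$ for which the perturbed jet meets $\mathcal B_k$ form the image of $K\times\mathcal B_k$ under a locally Lipschitz map. This domain has dimension less than $\dim\HH^{k+1}$, so the image is a null set. Hence (i) holds, and (a) is a dense condition.

For (b), fix distinct points $y^1,\dots,y^r\in K'$, where $r=M+\dim\g$. Commutators of self-adjoint matrices span $\g$. So for each nonzero $\xi\in\g$, the polynomial $\ip{[X,Y]}\xi$ on $\HH^2$ is nonzero. The $r$-tuples of pairs $(X^j,Y^j)$ whose commutators fail to span $\g$ therefore have codimension at least $r-(\dim\g-1)>M$. Perturb $H$ by an interpolating polynomial in $y$ that depends linearly on its prescribed values and $\partial_1$-derivatives at the $y^j$. As before, almost every perturbation avoids this set for all $z\in K''$.

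Finally, $2(k+1)D\le2(8+6M/N)N^2$, which gives the stated number of scalars.
\end{proof}

\subsection{Minimality of the number of invariants}
\label{sec:lower}

Let $K=[0,1]^M$, and let $H_1$ be smooth near $K$. A \emph{smooth pointwise invariant} with $e$ components is a gauge-invariant map
\[
P(x;H)=p\bigl(x,(\partial^\alpha H(x))_{|\alpha|\le s}\bigr)\in\R^e,
\]
where $p$ is smooth near the jets of $H_1$. The order $s$ is arbitrary, and $p$ may be tailored to $H_1$. We call $P$ \emph{stable at $H_1$} if
\[
\dist_K(H_1,H_2)\le C\max_K|P(\cdot;H_2)-P(\cdot;H_1)|
\]
for all $H_2$ in a $C^\infty$ neighbourhood of $H_1$.

\begin{proposition}[A lower bound for every family]
\label{prop:lower}
If $P$ is stable at $H_1$, then $e\ge D$.
\end{proposition}

\begin{proof}
Let $\mathcal L$ be the linearization of $P$ at $H_1$, a differential operator with smooth coefficients. The orbit $\Gamma H_1$ is a compact submanifold of a finite-dimensional subspace of $L^2(K,\HH)$, with tangent space $[H_1,\g]$ at $H_1$. Applying stability to $H_1+\varepsilon V$ and letting $\varepsilon\to0$ gives
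\begin{equation}
\label{eq:linear}
\|V\|_{L^2(K)}\le C\|\mathcal LV\|_{C^0(K)}\qquad\text{for smooth }V\perp[H_1,\g].
\end{equation}

Suppose that $e\le D-1$. Choose $\eta>0$ with
\[
(D-1)(1+\eta)^M<D-\tfrac12,\qquad D\bigl(1-(1+\eta)^{-M}\bigr)<\tfrac14 .
\]
Extend the coefficients of $\mathcal L$ smoothly to the torus $\mathbb T$ of period $1+\eta$. Consider $\HH$-valued trigonometric polynomials $V$ of degree at most $n$ in each variable. Let $\mathcal E_n$ consist of those for which $V\perp[H_1,\g]$ in $L^2(K)$ and all Fourier coefficients of $\mathcal LV$ of degree at most $(1+\eta)n$ vanish. Counting conditions gives $\dim\mathcal E_n\ge\frac12(2n+1)^M$ for large $n$.

For $V\in\mathcal E_n$, only the modes of degree above $\eta n$ in the coefficients of $\mathcal L$ contribute to $\mathcal LV$. These decay faster than every power of $n$. Hence $\|\mathcal LV\|_{C^0}\le o(1)\|V\|_{L^2(\mathbb T)}$ uniformly on $\mathcal E_n$.

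On the other hand, an orthonormal basis $(V_j)$ of $\mathcal E_n$ in $L^2(\mathbb T)$ satisfies $\sum_j|V_j(x)|^2\le D(2n+1)^M/|\mathbb T|$. Its total squared mass outside $K$ is therefore less than $\frac14(2n+1)^M\le\frac12\dim\mathcal E_n$. So some $V_j$ has $\|V_j\|^2_{L^2(K)}\ge\frac12$, contradicting \eqref{eq:linear}.
\end{proof}

The count in Theorem~\ref{thm:generic} thus has optimal order when $M=\mathcal O(N)$. For invariants that do not depend explicitly on $x$, such as $\Phi$ and $\Psi_k$, the restriction to generic families cannot be dropped.

\begin{proposition}[A lower bound for special families]
\label{prop:worst}
Let $\F=\R$, $N\ge4$ and $M\ge2$. There is an analytic family $H_1$, with simple spectrum and complete interaction graph everywhere, such that
\[
e\ge(M-1)\binom{N-2}2
\]
for every $P$ that is stable at $H_1$ and has no explicit dependence on $x$.
\end{proposition}

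\begin{proof}
Let $T_{mn}=n-m$, a skew matrix of rank two, and put
\[
H_1(x):=e^{x_1T}\diag(1,\dots,N)\,e^{-x_1T}.
\]
Its derivative coupling in the first direction is $T$, so the graph is complete. The skew matrices that vanish on the range of $T$ commute with $T$ and form a space of dimension $\binom{N-2}2$. Choose $Z_2,\dots,Z_M$ in this space, and put
\[
Z(x):=\sum_{\mu\ge2}x_\mu Z_\mu,\qquad H^\varepsilon:=e^{\varepsilon Z}H_1e^{-\varepsilon Z}.
\]
With $Q_x=e^{\varepsilon Z(x)}e^{x_1T}$, we have $H^\varepsilon(x+h)=Q_xH^\varepsilon(h)Q_x^\dagger+\mathcal O(\varepsilon^2)$, together with all derivatives in $h$. Therefore
\[
P(x;H^\varepsilon)-P(x;H_1)=\varepsilon\,\ell(Z)+\mathcal O(\varepsilon^2),
\]
where $\ell$ is a linear map into $\R^e$ that does not depend on $x$.

If $e$ is below the stated bound, choose $Z\ne0$ with $\ell(Z)=0$. The first variation $[Z,H_1]$ does not lie in $[H_1,\g]$. Indeed, otherwise $Z(x)+\Omega$ would commute with $H_1(x)$ for a fixed $\Omega$. It would then vanish for all $x$, forcing $Z=0$. Thus $\dist_K(H_1,H^\varepsilon)\ge c|\varepsilon|$, while the discrepancy is $\mathcal O(\varepsilon^2)$.
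\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Stable recovery of a gauge class does not require a spectral gap. For real and complex families alike, it follows from rigidity of the first-order jet, and rigidity is exactly the condition for stability that is uniform on small cubes. For $N\ge3$ and $M\ge2$, generic families on a cube need only $\mathcal O(N^2+MN)$ scalars per configuration.

Several questions remain. When $M$ is much larger than $N$, our generic upper bound does not match the lower bound $D$. The constants come partly from compactness, so we obtain no estimate that is uniform in system size. Finally, we count recorded scalars and not arithmetic operations. The map $\Phi$ can be evaluated with polynomially many operations, but it costs more than the loop products, and we have not tested its conditioning numerically. The stability proofs use it only through \eqref{eq:phi} and its first component, so a cheaper invariant with those properties could replace it.

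\appendix

\section{Relation with existing work}
\label{app:related}

\subsection{Loop products and moving frames}

The problem and the closest results are those of \citet{zcho}; see Remark~\ref{rem:compare}. They announce a separate treatment of the Hermitian case using second-order information, which we have not seen. Example~\ref{ex:curve} confirms that such information can be needed when $M=1$. Theorems~\ref{thm:main} and~\ref{thm:generic} show that generic families do not need it when $M\ge2$ and $N\ge3$.

Determining a map from the derivative of an adapted frame is Cartan's method \citep{griffiths}, which needs a frame that varies regularly. System \eqref{eq:rigid} is a first prolongation in the sense of $G$-structures. The symmetry argument behind \eqref{eq:isotropy} is the classical proof that $\mathfrak{so}(n)$ has zero prolongation \citep{sternberg}. For a single quantum state, \citet{ap} show that three-point Bargmann invariants are complete, whereas the quantum metric and Berry curvature are not in general. Interband quantities like those in Proposition~\ref{prop:simple}(ii) appear in \citet{ahn}.

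\subsection{Geometric rigidity}

\citet{john} proved that a deformation with uniformly small strain has a gradient of small mean oscillation, and \citet{fjm} obtained the corresponding $L^2$ estimate. \citet{borken} recently characterized the compact submanifolds of matrix space that admit such estimates, using linearization and a John--Nirenberg argument. Appendix~\ref{app:proof} follows this tradition. Those results constrain the gradient to lie near a fixed set. Here the set moves with $x$, and the value and the gradient are rotated by the same gauge. That coupling produces the first equation in \eqref{eq:rigid}, which is the only one available when $M=1$.

\subsection{Trace invariants}

We claim no novelty for the ideas in Lemma~\ref{lem:phi}. Traces separate orbits by \citet{specht} and \citet{procesi}. Encoding all words in traces of products of linear forms is used by \citet{fs}, and the reduction to about twice the dimension is due to \citet{dg}. \citet{cim} study when invariant maps are bi-Lipschitz. These works concern a single tuple. Our results concern the passage from pointwise orbits to one global gauge.

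\section{Proof of the first inequality in Theorem~\ref{thm:main}(ii)}
\label{app:proof}

Write $f_S$ for the mean of $f$ over a cube $S$, and $\|f\|_{q,S}:=\bigl((|f|^q)_S\bigr)^{1/q}$. Let $[f]_U$ be the supremum of $\|f-f_S\|_{1,S}$ over all cubes $S\subset U$. We use three classical results, componentwise.
\begin{enumerate}
\item[(JN)] For every cube $S$ and $1\le q<\infty$, we have $\|f-f_S\|_{q,S}\le C_{q,M}[f]_S$ \citep{jn}.
\item[(Ext)] If $U$ is the interior of a Lipschitz domain, every $f$ with $[f]_U<\infty$ has an extension $\tilde f$ with $[\tilde f]_{\R^M}\le C_U[f]_U$ \citep{jones}.
\item[(Ne)] For $f\in L^2(S)$, we have $\|f-f_S\|_{L^2(S)}\le C_M\|\nabla f\|_{H^{-1}(S)}$. Here $H^{-1}(S)$ is dual to $H^1_0(S)$ with the norm $\|\nabla\cdot\|_{L^2}$. This is Ne\v cas's inequality \citep[Chapter~I, \S2]{gr}. By scaling, the constant does not depend on the side of $S$.
\end{enumerate}

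Fix any $\delta>\delta_K$. Since both jets are uniformly continuous, there is a piecewise constant Borel map $R:K\to\Gamma$ with
\begin{equation}
\label{eq:R}
|JH_2(x)-R(x)JH_1(x)|\le\delta\qquad\text{for all }x\in K .
\end{equation}
Define
\[
b(\rho):=\sup\bigl\{\|R-R_S\|_{1,S}:\ S\subset K\text{ a cube of side at most }\rho\bigr\}.
\]
We shall show that $b\le C\delta$ by induction on the scale. In the next two lemmas the constants depend only on $N$, $M$ and $\mathcal C$. The first lemma starts the induction and passes from one scale to the next.

\begin{lemma}[Small scales and doubling]
\label{lem:doubling}
There is a constant $C_0$ such that $b(\rho)\le C_0\delta$ for all sufficiently small $\rho$, and $b(2\rho)\le C_0b(\rho)$ for all $\rho$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:free} and \eqref{eq:R},
\[
|R(x)-R(\tilde x)|\le C\bigl(2\delta+|JH_1(x)-JH_1(\tilde x)|+|JH_2(x)-JH_2(\tilde x)|\bigr).
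\]
This is at most $3C\delta$ when $|x-\tilde x|$ is small, which proves the first claim. The required smallness depends on $H_2$, but it will not enter any constant.

For the second claim, divide a cube of side at most $2\rho$ into $2^M$ cubes of half the side. Each shares the fraction $2^{-M}$ of its volume with the concentric cube of half the side. The means of $R$ over these two cubes therefore differ by at most $2^{M+1}b(\rho)$, and the claim follows.
\end{proof}

The loss in the doubling step is recovered from rigidity.

\begin{lemma}[Improvement of the oscillation]
\label{lem:improve}
There is a constant $C_1$ such that, for all $\rho\le1$,
\[
b(\rho)\le C_1\Bigl(\delta+\bigl(\rho+\omega(\sqrt M\rho)\bigr)b(\rho)+b(\rho)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $S\subset K$ be a cube of side at most $\rho$, and let $A$ be the value of $JH_1$ at its centre. Abbreviate $b=b(\rho)$.

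The mean $R_S$ lies within $b$ of some $R_0\in\Gamma$. Replacing $H_2$ and $R$ by $R_0^{-1}H_2$ and $R_0^{-1}R$, we may assume $R_0=I$. Then (JN) gives $\|R-I\|_{4,S}\le Cb$. Write
\[
R-I=\ad\varphi+Y,\qquad\varphi:S\to\g,
\]
where $\ad\varphi$ is the orthogonal projection of $R-I$ onto the Lie algebra of $\Gamma$. Since $\Gamma$ is a compact smooth manifold, $|\varphi|\le C|R-I|$ and $|Y|\le C|R-I|^2$.

Put $V:=H_2-H_1$ and
\[
E:=JV-[A,\varphi]=(JH_2-R\,JH_1)+(R-I)(JH_1-A)+YA .
\]
Then
\begin{equation}
\label{eq:E}
\|E\|_{2,S}\le C\bigl(\delta+\omega(\sqrt M\rho)\,b+b^2\bigr).
\end{equation}
In components, $V=[A_0,\varphi]+E_0$ and $\partial_\mu V=[A_\mu,\varphi]+E_\mu$. Differentiate the first identity and compare it with the second. Then use $\partial_\nu\partial_\mu V=\partial_\mu\partial_\nu V$. In the sense of distributions, this gives
\begin{align*}
[A_0,\partial_\mu\varphi]&=[A_\mu,\varphi]+E_\mu-\partial_\mu E_0,\\
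[A_\mu,\partial_\nu\varphi]-[A_\nu,\partial_\mu\varphi]&=\partial_\mu E_\nu-\partial_\nu E_\mu .
\end{align*}
The left sides are the constant linear map of \eqref{eq:rigid}, applied to $\nabla\varphi$. By rigidity and compactness of $\mathcal C$, this map has a uniformly bounded left inverse. On $S$ we have $\|\partial_\mu f\|_{H^{-1}}\le\|f\|_{L^2}$ and, by Poincar\'e's inequality, $\|f\|_{H^{-1}}\le\rho\|f\|_{L^2}$. Hence (Ne) yields
\[
\|\varphi-\varphi_S\|_{2,S}\le C\bigl(\|E\|_{2,S}+\rho\|\varphi\|_{2,S}\bigr)\le C\bigl(\|E\|_{2,S}+\rho b\bigr).
\]
Finally,
\[
\|R-R_S\|_{1,S}\le C\|\varphi-\varphi_S\|_{2,S}+2\|Y\|_{1,S},\qquad\|Y\|_{1,S}\le Cb^2 .
\]
Insert \eqref{eq:E} and take the supremum over $S$.
\end{proof}

\begin{proof}[Proof of the first inequality in \eqref{eq:main}]
Choose $r_0\le1$ with $C_1\bigl(r_0+\omega(\sqrt Mr_0)\bigr)\le\frac14$. For $\rho\le r_0$, Lemma~\ref{lem:improve} gives the implication
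\begin{equation}
\label{eq:bootstrap}
b(\rho)\le\frac1{4C_1}\quad\Longrightarrow\quad b(\rho)\le2C_1\delta .
\end{equation}
Choose $\delta_0>0$ so that $C_0\delta_0$ and $2C_0C_1\delta_0$ are both at most $1/(4C_1)$.

Suppose first that $\delta\le\delta_0$. By Lemma~\ref{lem:doubling}, the hypothesis of \eqref{eq:bootstrap} holds at $\rho=2^{-j}r_0$ for large $j$. Whenever it holds at $\rho$, we get
\[
b(2\rho)\le2C_0C_1\delta\le\frac1{4C_1},
\]
so it holds at $2\rho$. By induction, $b(r_0)\le2C_1\delta$. A number of further doublings that depends only on $r_0$ and an upper bound for the diameter of $K$ gives $[R]_K\le C\delta$.

By (Ext), and (JN) on a cube containing $K$, there is a constant linear map $\bar R$ with
\[
\Bigl(\frac1{|K|}\int_K|R-\bar R|^p\Bigr)^{1/p}\le C\delta .
\]
If $K$ is itself a cube of side at most one, (JN) alone gives this bound, with a constant independent of $K$. Since $R$ takes values in $\Gamma$, replacing $\bar R$ by a nearest point of $\Gamma$ at most doubles the bound. Now \eqref{eq:R} gives
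\[
|J(H_2-\bar RH_1)|\le\delta+C|R-\bar R| ,
\]
which proves the estimate with $\delta$ in place of $\delta_K$.

If $\delta>\delta_0$, then $|J(H_2-H_1)|\le\delta+2\max_{\mathcal C}|A|\le C\delta$, and the identity gauge suffices. Letting $\delta$ decrease to $\delta_K$ completes the proof.
\end{proof}

\end{document}
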